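# Auditing Near-Optimal Policies Without Sparse Signatures: Tight Query Bounds via Occupancy Rashomon Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor queries a near-optimal policy one state at a time and must recover its occupancy measure. Shihab, Akter, and Sharma proved that this takes $\Omega(2^C)$ queries, where $C$ is the occupancy Rashomon capacity, provided that a packing with sparse local signatures realizes the capacity of the audited class. We remove this condition and determine the worst-case query complexity. Let $H$ be the effective horizon, measure capacity at radius $1/H$, and allow error $\kappa/H$. For the class of all stationary policies there is a threshold at $\kappa=2$. Below it, the query complexity is unbounded even at fixed capacity and horizon; at the original accuracy $\kappa=1$, one bit of capacity suffices. Above it, the complexity is $\Theta(\min\{H^22^C,\,H^3C/\log H\})$ under both exact and sample queries. For arbitrary deployment classes the threshold is the same and the rate is $\Theta(H^3C)$. For classes of at most $2^C$ policies, the exact-query complexity is $\Theta(\min\{2^C,\,H^2C/\log H\})$ for every fixed $\kappa\ge1$.

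## 1 Introduction

Policies with nearly the same return can behave very differently. An auditor who knows that a deployed policy is near-optimal must therefore still inspect it to learn where it goes and what it does. We ask how many inspections this takes, given the size of the set of near-optimal behaviors.

Shihab, Akter, and Sharma [1] formalized this question. They measure size by the *occupancy Rashomon capacity* $C$, the metric entropy of the near-optimal occupancies at radius $1/H$. Their main theorem says that $M$ separated policies require $\Omega(M/b)$ queries if at most $b$ of them depart from a background response at any state. This gives $\Omega(2^C)$ for a chosen class of $2^C$ policies in an MDP with $H=16\cdot2^C$. They note that the conclusion does not transfer to the capacity of the full policy class unless the packing realizes that capacity.

Our main theorem applies to the full class and assumes no packing or sparsity. It is a worst-case statement over MDPs of given horizon and capacity, so particular environments may be much easier. It counts queries, and the auditor knows the MDP and has unlimited computation.

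We make four contributions. First, we prove a full-class lower bound of $\Omega(\min\{H^22^C,H^3C/\log H\})$ at error $\kappa/H$, for every constant $\kappa$. At the parameters of the example in [1], this is $\Omega(8^C)$ in place of $\Omega(2^C)$. Second, we show that for $\kappa<2$ no function of horizon and capacity bounds the complexity. Third, we match the lower bound for every $\kappa>2$ using only sampled actions. Fourth, we give the tight rates for arbitrary and for finite deployment classes, and we show that the sparse-signature quantity $M/b$ never exceeds $H^2+1$.

## 2 Related Work

Rashomon capacity was defined for classifiers by Hsu and Calmon [2]. The occupancy version, the auditing task, and the two oracles come from [1], whose Theorem 6, Corollary 7, and Theorem 8 are the closest earlier results. We know of no later improvement of them.

Two neighboring subjects give partial answers. In imitation learning, Foster, Block, and Misra [3] bound the number of expert trajectories by the logarithm of the policy-class size, which already gives $\mathrm{poly}(H)\log M$ queries for a class of $M$ policies. Viano et al. [4] use the complexity of a value-function class instead, and Rajaraman et al. [5] relate imitation with known transitions to uniform value estimation. In hypothesis selection, Yatracos [6] obtains approximation factor three. The optimal factor is two [7, 8], and it was recently attained with optimal sample size [9, 10]. Our upper bound for *arbitrary* classes also follows from [9, 10]. The full-class upper bound is smaller by at least a factor of order $\log H$. Sample lower bounds do not apply directly, since an auditor chooses its states and may see exact action distributions.

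Several proof ideas are borrowed. The reservoir MDP resembles the reset construction of [11], and its analysis uses Assouad's method [12]. Section 4.2 embeds a factor-two obstruction in the spirit of [7], using pairwise-independent sampling [13]. Lemma 9 is a nonadaptive variant of the minimax argument of [8]; it uses weighted quantiles as in [9, 10] and subsampled weights as in [9]. Lemma 10 uses potential-based shaping [14]. Chaining robust mean estimates appears in [15], and covering test functions by means of a cover of the dual set is related to [16]. The finite-class auditor combines halving with membership queries [17] and rollouts of the learner's own policy [18].

## 3 Problem Formulation

Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu_0)$ with rewards in $[0,1]$. Put $H=1/(1-\gamma)$ and $\mathcal X=\mathcal S\times\mathcal A$. A stationary policy $\pi$ has occupancy and value
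$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr{}^\pi(s_t=s,a_t=a),\qquad V^\pi=\langle r,d^\pi\rangle .$$
It is *near-optimal* if $V^\pi\ge V^\star-\varepsilon$, where $V^\star=\max_\pi V^\pi$. The occupancies of all stationary policies form a polytope $\mathcal D$ [19], so the near-optimal ones form the polytope
$$K=\{d\in\mathcal D:\langle r,d\rangle\ge V^\star-\varepsilon\}.$$
We write $\mathrm{TV}(d,d')=\frac12\|d-d'\|_1$.

**Definition 1 (Cover number and capacity).** The cover number of a policy class $\mathcal F$ is the least number of closed TV balls of radius $\delta$, centered at probability vectors on $\mathcal X$, that cover the occupancies of its near-optimal members. Its base-two logarithm at $\delta=1/H$ is the capacity $H^{\mathcal F}_{\rm opt}(\varepsilon)$.

**Definition 2 (Auditing with slack).** An *exact query* at $s$ returns $\pi(\cdot\mid s)$, and a *sample query* returns a fresh draw from it. A $\kappa$-auditor is a randomized adaptive algorithm that knows the MDP, $\varepsilon$, and $\mathcal F$. For every near-optimal $\pi\in\mathcal F$, it outputs a probability vector $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le\kappa\delta$ with probability at least $2/3$.

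The task of [1] is the case $\delta=1/H$, $\kappa=1$. An exact query can simulate a sample query.

**Definition 3 (Worst-case complexity).** The complexity of an instance is the least $n$ such that some $\kappa$-auditor always makes at most $n$ queries. Fix $H,\delta,\kappa$ and an integer $M$. Then:

- $Q_{\rm full}$ is the supremum of the complexity when $\mathcal F$ is the class of all stationary policies and its cover number is at most $M$;
- $Q_{\rm any}$ is the supremum over all classes with cover number at most $M$;
- $Q_{\rm fin}$ is the supremum over classes with $|\mathcal F|\le M$.

Implied constants below depend only on $\kappa$.

**Theorem 4 (Minimax auditing law).** *For each $\kappa\ge1$ there are $\delta_\kappa>0$ and $M_\kappa$ such that the following holds under either oracle whenever $1/H\le\delta\le\delta_\kappa$ and $M\ge M_\kappa$.*

1. *If $\kappa<2$, then $Q_{\rm full}=Q_{\rm any}=\infty$.*
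2. *If $\kappa>2$, then*
$$Q_{\rm full}=\Theta\!\left(\min\left\{\frac{HM}{\delta},\ \frac{H\log M}{\delta^2\log(1/\delta)}\right\}\right),\qquad Q_{\rm any}=\Theta\!\left(\frac{H\log M}{\delta^2}\right).$$

This follows from Theorems 7, 8, and 12. Setting $\delta=1/H$ and $M=2^C$ gives the rates in the abstract.

## 4 Exact Local-Query Lower Bounds

A full-class lower bound must control every near-optimal policy, including those outside the hard family. Both constructions put little occupancy on the actions that distinguish policies. What the auditor must recover is the effect of those actions on later states.

### 4.1 A concrete reservoir MDP

Assume $H\ge2$, $\delta\ge1/H$, and $\delta\le R\le1/8$. There are $k$ reservoirs of $N$ states each, and absorbing sinks $z_1,\dots,z_k$. The initial state is uniform over all reservoir states. In reservoir $i$, action $0$ moves to a uniform state of the same reservoir and action $1$ moves to $z_i$. Rewards are $1$ in the reservoirs, while $r(z_i,0)=1-\delta$ and $r(z_i,1)=0$. Set $\varepsilon=\delta R$.

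Let $e_i$ be the average of $\pi(1\mid s)$ over reservoir $i$. At every time the state is uniform on that reservoir, conditional on lying in it. Summing a geometric series gives the sink mass
$$x_i:=d^\pi(z_i)=\frac{\psi(e_i)}k,\qquad \psi(e)=\frac{(H-1)e}{1+(H-1)e}.$$

**Lemma 5 (Full-class cover).** *A policy that plays $0$ at the sinks and has $\sum_ix_i\le R$ is near-optimal. Any two near-optimal policies satisfy*
$$\mathrm{TV}(d^\pi,d^{\pi'})\le\sum_i|x_i-x_i'|+\tfrac34\delta. \tag{1}$$
*The cover number of the full class is at most $(14R/\delta)^k$.*

*Proof.* We have $V^\star=1$ and $1-V^\pi=\sum_i[\delta\, d^\pi(z_i,0)+d^\pi(z_i,1)]$. This proves the first claim. It also shows that near-optimality forces $\sum_ix_i\le R$ and $\sum_id^\pi(z_i,1)\le\delta R$.

Let $y_i$ be the mass of action $1$ in reservoir $i$. The flow equation $x_i=\gamma(x_i+y_i)$ gives $y_i=x_i/(H-1)$. Hence action $1$ has total mass at most $R/(H-1)+\delta R\le3\delta/8$. Relabeling that mass as action $0$ in both occupancies leaves vectors at distance $\sum_i|x_i-x_i'|$, which proves (1).

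Round each $x_i$ down to a multiple of $\delta/(4k)$. Some near-optimal policy realizes the rounded vector, and by (1) its occupancy is within $\delta$ of $d^\pi$. The number of rounded vectors is at most $\binom{\lfloor4kR/\delta\rfloor+k}{k}\le(14R/\delta)^k$. ∎

We hide one bit in each reservoir. Let $\theta$ be uniform on $\{0,1\}^k$, and draw $\pi$ from a law depending on $\theta$. Write $P_\theta$ for the law of the auditor's transcript, including its coins, and $\theta^i$ for $\theta$ with bit $i$ flipped.

**Lemma 6 (Auditing reveals the bits).** *Let $g\ge80\kappa\delta$ and $x_0\ge0$. Suppose that, with probability at least $0.99$, $\pi$ is a near-optimal member of $\mathcal F$ and $|\psi(e_i)-x_0-\theta_ig|\le g/4$ for all $i$. Then every $\kappa$-auditor satisfies $\mathbb E_{\theta,i}\mathrm{TV}(P_\theta,P_{\theta^i})\ge1/6$, where $i$ is uniform on $[k]$.*

*Proof.* Guess $\theta_i=1$ when $k\widehat d(z_i)>x_0+g/2$. On the stated event, each wrong guess contributes at least $g/(4k)$ to $\|\widehat d-d^\pi\|_1$. So with probability at least $0.66$, at most $8\kappa\delta k/g\le k/10$ guesses are wrong. The expected fraction of wrong guesses is therefore at most $0.406$. By the two-point testing bound it is at least $\frac12(1-\mathbb E_{\theta,i}\mathrm{TV}(P_\theta,P_{\theta^i}))$. ∎

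**Theorem 7 (Unconditional lower bound).** *Let $\kappa\ge1$, $1/H\le\delta\le1/(2560\kappa)$, and $M\ge5120\kappa$. Then the lower bounds in Theorem 4(2) hold for exact queries, even with two actions and a deterministic deployed policy.*

*Proof.* Put $g=80\kappa\delta$ and take $4g\le R\le1/8$. Given $\theta$, assign action $1$ to each state of reservoir $i$ independently with probability $p_{\theta_i}$, where $p_j=\psi^{-1}(R/4+jg)$. Assign action $0$ everywhere else. For large $N$, with probability at least $0.99$,
$$|\psi(e_i)-R/4-\theta_ig|\le\delta/8\quad\text{for all }i. \tag{2}$$
Such a policy is near-optimal, so Lemma 6 applies.

Since $\psi^{-1}(x)=x/((H-1)(1-x))$, both $p_j$ lie in $[R/(4(H-1)),1/2]$, and they differ by at most $2g/(H-1)$. Bounding KL by $\chi^2$, the divergence between the two Bernoulli laws, in either order, is at most $\beta=64g^2/(RH)$.

Let $n_i$ count the distinct states queried in reservoir $i$. The chain rule gives $\mathrm{KL}(P_\theta\|P_{\theta^i})\le\beta\,\mathbb E_\theta n_i$. For an auditor with $n$ queries, the Pinsker and Jensen inequalities give $1/6\le\sqrt{n\beta/(2k)}$. Thus
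$$n=\Omega(kRH/\delta^2).$$

If $M\le2/\delta$, choose $k=1$ and $R=\delta M/16$. Otherwise choose $R=1/8$ and $k=\lfloor\log M/\log(2/\delta)\rfloor$. In both cases Lemma 5 bounds the full-class cover number by $M$, and the bound on $Q_{\rm full}$ follows.

For $Q_{\rm any}$, take $R=1/8$ and $k=\lfloor\log_2M\rfloor$. Let $\mathcal F$ consist of the policies above that satisfy (2) for some $\theta$. By (1), one ball for each $\theta$ covers this class. ∎

### 4.2 A hidden-type MDP

With slack below two, much more is true. We construct two types of optimal policy whose occupancies are almost $4\delta$ apart, although a bounded number of $\delta$-balls covers all optimal occupancies. A query returns a few linear equations in a hidden vector, and the answers look uniform under either type.

**Theorem 8 (Unbounded complexity at bounded capacity).** *Let $M\ge2$ and $1\le\kappa<2M/(M+1)$. Choose a prime $q$ with*
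$$\kappa<\frac{2(1-2/q)}{1+1/M+1/q}. \tag{3}$$
*If $1/H\le\delta\le1/(9q^2)$, then $Q_{\rm full}=\infty$ for exact queries, even with $\varepsilon=0$.*

*Proof.* Let $B$ be a power of $q$, define $a$ by $q^a=B^6$, and put $m=aB$. All $o(1)$ terms refer to $B\to\infty$ and are uniform over policies.

*The MDP.* A *source state* consists of two invertible $m\times m$ matrices $L^1,L^2$ over $\mathbb F_q$ and offsets $o_1,\dots,o_B\in\mathbb F_q^a$. Split $L^\sigma$ into blocks $L^\sigma_1,\dots,L^\sigma_B$ of $a$ rows each. An action is a pair $(i,v)\in[B]\times\mathbb F_q^a$. Write $v^1=v$ and $v^2=v+o_i$.

After this action at a source, draw $\sigma\in\{1,2\}$, $\xi\in\mathbb F_q^a\setminus\{0\}$, and $y\in\mathbb F_q$ independently and uniformly. Put $\ell=\xi^\top L_i^\sigma$. Set $\chi=1$ if $y=\xi^\top v^\sigma$, and otherwise draw $\chi\in\{\pm1\}$ uniformly. The next state is the absorbing *terminal* $(\sigma,\ell,y,\chi)$, where $\ell\ne0$.

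The initial state is a uniform source with probability $w$, and an idle absorbing state otherwise, where
$$w\gamma\,\frac{1+1/M+1/q}{4q}=\delta .$$
The hypotheses ensure $w\le1$. Every action at a source has reward $1$. At absorbing states, one fixed action has reward $1$ and the others have reward $0$. Optimal policies are thus unrestricted at the sources and play the fixed action at every absorbing state they reach. They put mass $w/H$ on the sources and $w\gamma\,p^\pi$ on the terminals, where $p^\pi$ is the terminal law from a uniform source.

Let $g_\sigma(\ell,y)$ be the density of $(\xi^\top L^\sigma_i,\xi^\top v^\sigma)$, and let $\bar g_\sigma(\ell)$ be its marginal density. All densities and $L^1$ norms in this proof are relative to uniform measure. The density of $p^\pi$ is
$$\bar g_\sigma(\ell)+\chi\,g_\sigma(\ell,y)/q. \tag{4}$$

*A sampling fact.* Let $\nu$ be a measure of mass $|\nu|\le1$ on pairs $(L,v)$, with $L$ a full-rank $a\times m$ matrix. If its density is at most $B^5$, then its image under $(L,v)\mapsto(\xi^\top L,\xi^\top v)$ has density within $o(1)$ of the constant $|\nu|$ in $L^1$.

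To prove this, take $f$ with values in $[0,1]$ and put $F(L,v)=\mathbb E_\xi f(\xi^\top L,\xi^\top v)$. Two independent draws of $\xi$ are proportional with probability at most $q/B^6$. If they are not, their images under a uniform $(L,v)$ form a uniform pair conditioned on having nonproportional first components. That conditioning removes probability at most $q/B^6$. Hence $\operatorname{Var}F\le2q/B^6$. Cauchy–Schwarz gives $|\int(F-\mathbb EF)\,d\nu|\le\sqrt{2q/B}$, which proves the fact.

*The cover.* Fix any optimal policy, and let $u$ be the reciprocal of the number of full-rank $a\times m$ matrices. The chosen block $L^\sigma_i$ is one of $B$ uniformly distributed blocks, so it takes each value with probability at most $Bu$. Applying the fact with an independent uniform $v$ gives $\|\bar g_\sigma-1\|_1=o(1)$.

Call a pair $\sigma$-*heavy* if $(L_i^\sigma,v^\sigma)$ equals it with probability at least $u/B$. Each matrix occurs in at most $B^2$ such pairs. If both chosen pairs are heavy, then $o_i=v^2-v^1$ lies in a set of size at most $B^4$ determined by $L_i^1$ and $L_i^2$. A union bound over the $B$ indices shows that this has probability at most $1/B$.

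Let $t$ be the probability that the first pair is not heavy. Apply the fact to the first pair on this event. Apply it also to the second pair on the event that only the first is heavy, which has probability $1-t-o(1)$. Both measures have density at most $B^5$. Bounding the remaining parts by their masses gives
$$\|g_1-t\|_1\le1-t+o(1),\qquad\|g_2-(1-t)\|_1\le t+o(1).$$

Let $c_t$ be the terminal law with density $1+\chi t/q$ for $\sigma=1$ and $1+\chi(1-t)/q$ for $\sigma=2$. By (4), $\mathrm{TV}(p^\pi,c_t)\le1/(4q)+o(1)$. Also $\mathrm{TV}(c_t,c_{t'})=|t-t'|/(2q)$. Rounding $t$ to one of $M$ values with error at most $1/(2M)$, we cover all optimal occupancies by $M$ balls of radius
$$\frac wH+w\gamma\left(\frac{1+1/M}{4q}+o(1)\right).$$
Since $w/H\le w\gamma/(8q^2)$, this is at most $\delta$ for large $B$.

*The hard policies.* Draw a type $\tau\in\{1,2\}$ and a vector $x\in\mathbb F_q^m$ uniformly. Independently for each source, draw a uniform index $i$ and assign the action $(i,v)$ for which $v^\tau=L_i^\tau x$. Play the fixed action at absorbing states. This defines a deterministic optimal policy.

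Averaged over the indices, its terminal law $p^{\tau,x}$ has density $1+\chi\mathbf 1\{y=\ell x\}$ when $\sigma=\tau$. Because the offsets are uniform, the density is $1+\chi/q$ when $\sigma\ne\tau$. Hence
$$\mathrm{TV}(p^{1,x},p^{2,x'})=(1-1/q)/q\quad\text{for all }x,x'.$$
Independence across sources and Cauchy–Schwarz give
$$\mathbb E\,\mathrm{TV}(p^\pi,p^{\tau,x})\le\sqrt{\#\text{terminals}/\#\text{sources}}=o(1).$$
So this distance is at most $1/(2q^2)$ with probability $1-o(1)$. By (3), $2\kappa\delta<w\gamma(1-2/q)/q$. Choosing the nearest $w\gamma\,p^{\tau,x}$ on the terminals therefore turns a $\kappa$-auditor into a test that finds $\tau$ with probability at least $2/3-o(1)$.

*Indistinguishability.* Fix $n$ and condition on $\tau$. After at most $n$ queries, $x$ is uniform subject to linear equations whose row space $W$ has dimension at most $na$. At a new source, nonzero vectors from the row spaces of different blocks are linearly independent. So at most $na$ blocks $L_i^\tau$ have a row space that meets $W$ nontrivially. For every other block, $L_i^\tau x$ is uniform.

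Each new answer is therefore within $na/B$ of a uniform action in TV. Under either type, the transcript is within $n^2a/B=o(1)$ of the transcript for independent uniform answers. No test finds $\tau$ with probability above $1/2+o(1)$, so $n$ queries do not suffice when $B$ is large. ∎

For the task of [1], take $\kappa=1$, $M=2$, and $q=11$. At every fixed $H\ge1089$, there are then MDPs with one bit of full-class capacity that require arbitrarily many exact queries. Their state and action sets grow with the number of queries to be defeated.

## 5 Sample-Query Upper Bounds

A *rollout* draws $T$ with $\Pr(T\ge t)=\gamma^t$ and simulates $(s_0,a_0),\dots,(s_T,a_T)$, using one sample query per step. It costs $H$ queries on average, and its last pair has law $d^\pi$. By Markov's inequality, a procedure that uses $n$ rollouts and succeeds with probability $5/6$ gives an auditor with $6Hn$ queries.

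We estimate means by the median of means [20]. For $\zeta\le1/2$ and a universal constant $c_0$, it turns $n\ge c_0\log(1/\zeta)$ independent copies of a variable with variance $\sigma^2$ into an estimate with error at most $c_0\sigma\sqrt{\log(1/\zeta)/n}$, except with probability $\zeta$.

The first lemma reduces auditing to estimating polynomially many means.

**Lemma 9 (Factor-two tests).** *Let $0<\eta\le1/4$ and $N=\lceil2/\eta^5\rceil$. For any probability vectors $c_1,\dots,c_m$ there is a family $\mathcal T\subseteq[0,1]^{\mathcal X}$ of size at most $Nm^N$ with the following property. Suppose that a probability vector $d$ is within $\rho$ of some $c_i$. From $\rho$, $\tau$, and estimates of all $\langle f,d\rangle$, $f\in\mathcal T$, with error at most $\tau$, one can compute a probability vector $\widehat d$ with*
$$\mathrm{TV}(\widehat d,d)\le\rho+\frac{\rho+2\tau}{(1-\eta)^2}.$$

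*Proof.* For a distribution $h$ on $[m]$, let $\phi(h)=\min_p\sum_ih_i\mathrm{TV}(p,c_i)$, with $p$ ranging over probability vectors. The minimax theorem gives functions $f_{h,i}\in[0,1]^{\mathcal X}$ such that $\sum_ih_i\langle f_{h,i},c_i-p\rangle\ge\phi(h)$ for every $p$. Let $\mathcal T$ contain $f_{h,i}$ whenever $h$ is the empirical distribution of $N$ indices and $h_i>0$.

Let $I$ be the set of $i$ for which some probability vector $d_i$ within $\rho$ of $c_i$ matches all the estimates to within $\tau$. For an empirical $h$ supported on $I$,
$$\phi(h)\le\sum_ih_i\bigl(\langle f_{h,i},c_i-d_i\rangle+\langle f_{h,i},d_i-d\rangle\bigr)\le\rho+2\tau .$$
Appendix A shows that the empirical distribution $\widehat h$ of $N$ independent draws from any $h$ satisfies
$$\mathbb E\phi(\widehat h)\ge(1-\eta)^2\phi(h). \tag{5}$$
Thus $\phi(h)\le(\rho+2\tau)/(1-\eta)^2$ for every $h$ supported on $I$. By minimax again, some $\widehat d$ is within this distance of every $c_i$ with $i\in I$. The center near $d$ is one of them. ∎

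The gain for the full class comes from the next lemma. Define the width
$$\omega(f)=\max_{d,d'\in K}\langle f,d-d'\rangle .$$
If the mean of $f$ varies little over $K$, it can be estimated with small variance, even when $f(s_T,a_T)$ has large variance.

**Lemma 10 (Width bounds variance).** *For every $f\in[0,1]^{\mathcal X}$ there is a function $Y_f$ of one rollout such that, under every near-optimal policy $\pi$,*
$$\mathbb EY_f=\langle f,d^\pi\rangle,\qquad\operatorname{Var}Y_f\le4\omega(f).$$

*Proof.* For a reward function $u$, let $v_u$ be the optimal value function, normalized by the factor $1-\gamma$. Write $Pv(s,a)=\sum_{s'}P(s'\mid s,a)v(s')$. The Bellman equation gives
$$g_u:=v_u-(1-\gamma)u-\gamma Pv_u\ge0 .$$
Let $\sum$ denote summation along a rollout. For any function $v$ on states, telescoping gives
$$\mathbb E\textstyle\sum\bigl((1-\gamma)u+\gamma Pv-v\bigr)=\langle u,d^\pi\rangle-\langle v,\mu_0\rangle . \tag{6}$$
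In particular, $\mathbb E\sum g_r=V^\star-V^\pi\le\varepsilon$.

Let $F=\max_{d\in K}\langle f,d\rangle$. Linear programming duality provides $\lambda\ge0$ with
$$F=\max_{d\in\mathcal D}\langle f+\lambda r,d\rangle-\lambda(V^\star-\varepsilon).$$
Define
$$v=v_{f+\lambda r}-\lambda v_r,\qquad h=(1-\gamma)f+\gamma Pv-v=\lambda g_r-g_{f+\lambda r}.$$
Monotonicity of optimal values in the reward gives $0\le v\le1$, however large $\lambda$ is. Moreover, $\langle v,\mu_0\rangle=F-\lambda\varepsilon$. Evaluating the maximum above at an $r$-optimal occupancy $d^\star$ gives $\lambda\varepsilon\le F-\langle f,d^\star\rangle\le\omega(f)$.

Set $Z=\sum h$ and $Y_f=\langle v,\mu_0\rangle+Z$. This is unbiased by (6). Since $|h|\le\lambda g_r+g_{f+\lambda r}=2\lambda g_r-h$,
$$\mathbb E\textstyle\sum|h|\le2\lambda\varepsilon+(F-\lambda\varepsilon)-\langle f,d^\pi\rangle\le2\omega(f).$$

Write $h_t=h(s_t,a_t)$ and $Z_t=\sum_{j=t}^Th_j$, so that $Z^2\le2\sum_{t\le T}h_tZ_t$. Condition on $T\ge t$ and the history through $(s_t,a_t)$. By telescoping, the conditional mean of $Z_t$ is the normalized action value of $\pi$ for reward $f$, minus $v(s_t)$. It therefore lies in $[-1,1]$. Hence $\mathbb EZ^2\le2\,\mathbb E\sum|h|\le4\omega(f)$. ∎

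We also use the fact that a convex set has much smaller entropy at coarse scales.

**Lemma 11 (Coarse nets).** *If $K$ has cover number at most $M$ and $4\delta\le t\le1$, then $K$ contains a $t$-net $\mathcal P$ in TV with*
$$\log|\mathcal P|\le\frac{2\log M\,\log(4/t)}{\log(1/\delta)}.$$

*Proof.* Take a maximal $\mathcal P\subseteq K$ with pairwise distances greater than $t$. Put $\alpha=t/4$ and $L=\lfloor\log(1/\delta)/\log(1/\alpha)\rfloor\ge1$, and fix $d_*\in K$. Map each $(d_0,\dots,d_{L-1})\in\mathcal P^L$ to
$$(1-\alpha)\sum_{i<L}\alpha^id_i+\alpha^Ld_*\in K.$$
If two tuples first differ at index $i$, their images are at distance greater than $(1-\alpha)\alpha^it-\alpha^{i+1}\ge2\alpha^{i+1}\ge2\delta$. Hence $|\mathcal P|^L\le M$. ∎

**Theorem 12 (Matching upper bounds).** *Let $\kappa>2$, $\delta\le1/16$, and $M\ge3$. Then the upper bounds in Theorem 4(2) hold for sample queries.*

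*Proof.* Fix $\eta\le1/4$ so small that the error in Lemma 9 is at most $\kappa\delta$ when $\rho=\delta/(1-\eta)$ and $\tau=\eta\delta$. Each procedure below has at most two stages. Each stage uses fresh rollouts and is allowed failure probability $1/12$.

*Arbitrary classes.* Apply Lemma 9 to a cover and estimate each test from $f(s_T,a_T)$. Since $\log|\mathcal T|=O(\log M)$, this takes $O(\delta^{-2}\log M)$ rollouts.

*Full class, $M\le1/\delta$.* The first term of the minimum is the smaller one, so we must use $O(M/\delta)$ rollouts. Let $\Delta$ be the TV diameter of $K$. If $\Delta\le\delta$, output any point of $K$. Otherwise choose $d_0,d_1\in K$ and an indicator $f_0$ with $\langle f_0,d_1-d_0\rangle=\Delta$.

Every $[0,1]$-valued function has width at most $\Delta$. By Lemma 10, $O(\Delta/\delta^2)$ rollouts give an estimate $y$ such that $d^\pi$ lies in
$$E=\{d\in K:|\langle f_0,d\rangle-y|\le\delta\}.$$
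For $t\in[0,1]$, the set $E_t=(1-\eta)E+\eta((1-t)d_0+td_1)$ lies in $K$. On $E_t$, the functional $\langle f_0,\cdot\rangle$ is within $\delta$ of a constant plus $\eta\Delta t$. So a given $\delta$-ball meets $E_t$ only for $t$ in an interval of length $4\delta/(\eta\Delta)$. Averaging over $t$, some $E_t$ is covered by at most
$$m=\frac{4\delta M}{\eta\Delta}$$
balls. In particular, $m\ge1$.

Undoing the affine map covers $E$ by at most $m$ balls of radius $\delta/(1-\eta)$. Their centers have total mass one but may have negative entries. Set those entries to zero and remove the same total mass from the positive entries. This does not increase the distance to any probability vector.

Now apply Lemma 9 to these centers, estimating the tests by Lemma 10. The two stages together use $O(\Delta\delta^{-2}(1+\log m))=O(\Delta m/\delta^2)=O(M/\delta)$ rollouts.

*Full class, $M>1/\delta$.* Put $k=\log M/\log(1/\delta)\ge1$. We must use $O(k/\delta^2)$ rollouts. Let $\mathcal T$ be the test family for a cover of $K$.

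First apply Lemma 9 with $\rho=\delta$ and $\tau=\sqrt\delta/2$, which gives error at most $3\sqrt\delta$. Mixing in a little of the uniform law gives a strictly positive probability vector $p$ with $\mathrm{TV}(p,d^\pi)\le4\sqrt\delta$. This stage uses $O(\delta^{-1}\log M)=O(k/\delta^2)$ rollouts.

Condition on $p$, and let $\Pi_p$ be the set of near-optimal policies whose occupancy is within $4\sqrt\delta$ of $p$. Consider the functions of one rollout that are unbiased for $\langle f,d^\pi\rangle$ throughout $\Pi_p$. Let $\sigma(f)$ be the infimum of their worst-case standard deviations on $\Pi_p$. Then $\sigma$ is symmetric and subadditive. Rescaling Lemma 10, and separately using $f(s_T,a_T)$, gives
$$\sigma(f)^2\le16\,\omega(f),\qquad\sigma(f)^2\le2\langle|f|,p\rangle+16\sqrt\delta\qquad\text{if }\|f\|_\infty\le2. \tag{7}$$

We claim that for each $t\in[4\sqrt\delta,1]$ there is a set $G_t$ with $\log|G_t|\le4k\log(16/t^2)$ such that
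$$\min_{g'\in G_t}\sigma(f-g')<6\sqrt t\quad\text{for every }f\in[-1,1]^{\mathcal X}. \tag{8}$$
Take a $t^2/4$-net $\mathcal P$ from Lemma 11 and set
$$G_t=\{\operatorname{clip}(u'/(tp)):u'\in\mathcal P-\mathcal P\},$$
where division and clipping to $[-1,1]$ are coordinatewise. Given $f$, consider
$$\Phi(g,u)=\tfrac t2\langle g^2,p\rangle+\langle f-g,u\rangle,\qquad g\in[-1,1]^{\mathcal X},\quad u\in K-K.$$
This is convex in $g$ and affine in $u$ on compact convex sets, so it has a saddle point $(g,u)$. Minimizing coordinatewise shows that $g=\operatorname{clip}(u/(tp))$. Also,
$$\omega(f-g)\le\max_{\tilde u}\Phi(g,\tilde u)=\Phi(g,u)\le\Phi(f,u)\le t/2.$$
Choose $u'\in\mathcal P-\mathcal P$ with $\|u-u'\|_1\le t^2$. Clipping is $1$-Lipschitz, so the corresponding $g'\in G_t$ has $\langle|g-g'|,p\rangle\le t$. By (7), $\sigma(f-g')\le\sqrt{8t}+\sqrt{6t}<6\sqrt t$. This proves (8).

Let $J\ge0$ be the largest integer with $2^{-J}\ge4\sqrt\delta$. For each $f\in\mathcal T$, put $f^{(0)}=0$ and $f^{(J+1)}=f$, and choose $f^{(j)}\in G_{2^{-j}}$ by (8) for $1\le j\le J$. The increments satisfy
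$$\sigma(f^{(j)}-f^{(j-1)})<15\cdot2^{-j/2},\qquad1\le j\le J+1 .$$
There are $e^{O(kj)}$ distinct increments at level $j$. This includes the last level, because $\log|\mathcal T|=O(\log M)=O(k(J+1))$.

Take $n$ fresh rollouts. Estimate each distinct increment by the median of means of a statistic meeting its bound, allowing total failure probability $2^{-j}/12$ at level $j$. Summing the increments estimates every $\langle f,d^\pi\rangle$, $f\in\mathcal T$, with error
$$O\Bigl(\sum_{j\ge1}2^{-j/2}\sqrt{kj/n}\Bigr)=O\bigl(\sqrt{k/n}\bigr).$$
Taking $n$ to be a large multiple of $k/\delta^2$ makes this at most $\eta\delta$. It also exceeds the $O(k(J+1))$ samples that the median of means requires. Lemma 9 completes the audit. ∎

## 6 Finite Deployment Classes

The hard family of [1] is a finite list of policies, so a single exact answer can rule out a candidate. This makes auditing easier and limits what sparse signatures can prove.

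**Lemma 13 (Sparse packings are small).** *For any policies $\pi$ and $\bar\pi$, the distance $\mathrm{TV}(d^\pi,d^{\bar\pi})$ is at most the probability that a rollout of $\bar\pi$ visits a state where they differ. Consequently, if $M$ policies have pairwise occupancy distances greater than $2\delta$, and at most $b$ of them differ from a background response at each state, then $M\le1+bH/\delta$.*

*Proof.* Couple the two rollouts with the same $T$ until they reach a state where the policies differ. If they never do, their last pairs agree. This proves the first claim.

Let $\bar\pi$ be the background policy. Each visited state is a disagreement for at most $b$ policies, so their $M$ distances from $d^{\bar\pi}$ sum to at most $bH$. By separation, at least $M-1$ of these distances exceed $\delta$. ∎

At $\delta=1/H$, the quantity $M/b$ in [1] is thus at most $H^2+1$. The next theorem gives the true rate for finite classes.

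**Theorem 14 (Finite-class law).** *Let $\kappa\ge1$, $1/H\le\delta\le1/(160\kappa)$, $M\ge2$, and $W=H/\delta$. For exact queries,*
$$Q_{\rm fin}=\Theta\!\left(\min\left\{M,\ \frac{W\log M}{\log W}\right\}\right).$$

*Proof.* Querying a state where two remaining candidates differ identifies the policy in at most $M-1$ queries. This proves the upper bound for $M\le W$.

For $M>W$, maintain the candidates consistent with all answers, and let $\bar\pi(\cdot\mid s)$ be their most common response at $s$. Put $A=2\log M/\log W$. Repeat the following $n=\lceil6A/\delta\rceil$ times.

1. While some state has at least a $W^{-1/2}$ fraction of candidates disagreeing with $\bar\pi$, query it and update.
2. Simulate one rollout of $\bar\pi$, query all its states, and update.

Each query in step 1 removes at least a $W^{-1/2}$ fraction of candidates, so there are at most $\sqrt W\log M$ such queries. A rollout that reveals a disagreement leaves at most a $W^{-1/2}$ fraction, so there are at most $A$ such rollouts. By Lemma 13, the policies $\bar\pi_j$ used in step 2 satisfy
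$$\sum_{j=1}^n\mathbb E\,\mathrm{TV}(d^{\bar\pi_j},d^\pi)\le A .$$
The average of their occupancies is therefore within $\delta$ of $d^\pi$ with probability at least $5/6$. Stopping after $6Hn$ rollout queries proves the upper bound.

For the lower bound, use the reservoir MDP with $\varepsilon=1$ and
$$N=\min\left\{M-1,\left\lfloor\frac{H-1}{160\kappa\delta}\right\rfloor\right\},\qquad k=\left\lfloor\frac{\log M}{\log(N+1)}\right\rfloor .$$
Let $\mathcal F$ consist of the $(N+1)^k\le M$ deterministic policies that play $1$ in at most one state per reservoir and $0$ elsewhere. Give reservoir $i$ one uniformly placed exit if $\theta_i=1$, and none otherwise. Lemma 6 applies with $x_0=0$ and $g=\psi(1/N)\ge80\kappa\delta$.

When $\theta_i=0$, couple the transcripts until the added exit is queried. This gives $\mathrm{TV}(P_\theta,P_{\theta^i})\le\mathbb E_\theta n_i/N$, with $n_i$ as in Theorem 7. Averaging over $\theta$ and $i$, an auditor with $n$ queries satisfies $1/6\le2n/(kN)$. Hence $n\ge kN/12$, which has the stated order. ∎

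## 7 Discussion

At $\delta=1/H$, for $H$ and $C$ larger than constants depending on $\kappa$, the exact-query complexities are as follows.

| Audited class | $1\le\kappa<2$ | $\kappa>2$ |
|---|---|---|
| At most $2^C$ policies | $\Theta(\min\{2^C,H^2C/\log H\})$ | $\Theta(\min\{2^C,H^2C/\log H\})$ |
| All stationary policies, capacity at most $C$ | unbounded | $\Theta(\min\{H^22^C,H^3C/\log H\})$ |
| Any class of capacity at most $C$ | unbounded | $\Theta(H^3C)$ |

Above the threshold, full-class auditing is exponential in capacity until $C$ reaches about $\log_2H$, and linear afterwards. In the last two rows, exact queries give no worst-case advantage over sampled actions beyond a constant factor. Full-class capacity is also a stronger guarantee than the same capacity for a chosen class. It constrains every near-optimal behavior that the MDP allows, which is what Lemmas 10 and 11 use.

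The endpoint $\kappa=2$ remains open for the last two rows, although Theorem 7 applies there. We have not determined the exact-query rates at radii below $1/H$. Our auditors also construct covers explicitly and are not claimed to be computationally efficient.

## 8 Conclusion

Exponential auditing lower bounds need neither sparse signatures nor a restricted deployment class. For the class of all stationary policies, capacity and horizon give no query bound when the permitted error is less than twice the cover radius. When the error is any larger fixed multiple than two, they determine the worst-case cost up to constants, namely $\min\{H^22^C,H^3C/\log H\}$.

## A Additional Proof Details

We prove inequality (5). For probability vectors, $\mathrm{TV}(p,c_i)=\sum_x(c_i(x)-p(x))_+$. The right side is nonincreasing in $p$, so the minimum defining $\phi$ may be taken over $p\ge0$ with $\sum_xp(x)\le1$.

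Let $G_x(t)=h\{i:c_i(x)>t\}$. This is nonincreasing in $t$, and $\sum_x\int_0^\infty G_x=1$. Dualizing the mass constraint gives
$$\phi(h)=\max_{\alpha\ge0}\left[-\alpha+\sum_x\min_{y\ge0}\Bigl(\alpha y+\int_y^\infty G_x\Bigr)\right].$$
The inner minimum equals $\int_0^\infty\min\{\alpha,G_x\}$, and values $\alpha>1$ do not help. Therefore
$$\phi(h)=\max_{0\le\alpha\le1}\sum_x\int_0^\infty\Lambda_\alpha(G_x(t))\,dt,\qquad\Lambda_\alpha(G)=\min\{(1-\alpha)G,\ \alpha(1-G)\}.$$

Moving $\alpha$ to the nearest point of $[\eta,1-\eta]$ retains at least a $1-\eta$ fraction of $\Lambda_\alpha$. It thus suffices to prove
$$\mathbb E\Lambda_\alpha(\widehat G)\ge(1-\eta)\Lambda_\alpha(G)\qquad\text{for }\alpha\in[\eta,1-\eta],\quad N\widehat G\sim\mathrm{Bin}(N,G).$$

By the symmetry $(\alpha,G)\mapsto(1-\alpha,1-G)$, assume $G\le\alpha$. Then $\Lambda_\alpha(G)\ge\eta G$ and
$$\mathbb E\Lambda_\alpha(\widehat G)=\Lambda_\alpha(G)-\mathbb E(\widehat G-\alpha)_+ .$$
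If $G\ge\eta/2$, the last expectation is at most $\sqrt{G/N}\le G\sqrt{2/(\eta N)}\le\eta^2G$. If $G<\eta/2$, then $(\widehat G-\alpha)_+\le2(\widehat G-G)^2/\eta$, so the expectation is at most $2G/(\eta N)\le\eta^2G$. In both cases the loss is at most $\eta\Lambda_\alpha(G)$, which proves (5). ∎
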